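\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sR}{\sqrt{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Stable Server Pooling Without Payments\\ in Many-Server Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Providers that pool their servers without exchanging money can compensate
one another only through the schedule. We ask whether there is a schedule
that no group of providers would abandon. We consider any fixed number of
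M/M/N providers with loads of the same order and possibly different mean
job sizes, each concerned with its own mean waiting time. Every group may
use any non-preemptive policy that does not know job sizes in advance.
Under square-root staffing, we prove that every sufficiently large system
has a stable policy: the core of the game without transfers is non-empty,
with no approximation error. We also show that stability without money can
be very costly. There are three-provider systems in which complete pooling
makes the backlog arbitrarily small on the square-root scale, while every
stable policy makes it arbitrarily large and keeps almost all the spare
servers idle almost all the time.
\end{abstract}

\section{Introduction}

This paper concerns independent service providers, such as call centers,
hospitals and computing clusters, that operate multi-server queues and
could lower their delays by pooling servers. When providers can pay one
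another, cooperative game theory explains how a pool is held together: its
cost is divided so that no group would do better alone
\cite{AH,KSH,LY}. Mete, Manjunath, Nair and Prabhu \cite{Mete} studied two
providers that cannot pay each other, so that each judges an agreement by
the delay of its own jobs. They observed that complete pooling may then be
unacceptable, proposed partial sharing instead, and asked what can be done
with more than two providers.

Without payments the only currency is the schedule, and it is an awkward
one when jobs cannot be interrupted. Take two M/M/1 providers with unit
service rate and loads $0.1$ and $0.9$. Alone, their mean waiting times are
$0.11$ and $9$. Complete pooling gives both $0.33$. Even with top priority
the first provider waits $0.18$ on average, so it will only accept a policy
that sometimes leaves a server idle while jobs wait. With three or more
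providers it is no longer enough that everyone gains from the pool, since a
lightly loaded provider can be lured away by a congested one that offers
better terms. An agreement is stable only if no coalition can do better by
leaving, that is, if it lies in the \emph{core}.

We address two questions. Does a stable agreement exist? What does
stability cost? The main obstacle is that the set of delays a coalition can
achieve has no known explicit description when mean job sizes differ and
idling is allowed. We therefore treat the policies of coalitions as black
boxes. Our results are for Poisson arrivals, exponential job sizes, the mean
waiting time metric, and a fixed number of large providers with loads of the
same order and square-root staffing.

In Section~\ref{sec:model} we set up the model. In
Section~\ref{sec:core} we show that every sufficiently large system has a
stable policy, when each coalition may use any non-preemptive, size-blind
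policy. The proof gives a pooled policy that simulates several overlapping
coalitions at once and serves every provider strictly better than they do
on average. In Section~\ref{sec:cost} we show that competition for a
lightly loaded provider can force every stable policy to withhold almost
all spare capacity. Section~\ref{sec:disc} compares these results with the
single-server setting and discusses earlier work and open questions.

\section{System Model}\label{sec:model}

There are $n\ge2$ providers $P_i$, $i\in\cN=\{1,\dots,n\}$. Provider $P_i$
owns $N_i$ servers of unit speed. Its jobs arrive as a Poisson process of
rate $\lambda_i$ and have exponential sizes of mean $1/\nu_i$, all
independently. Its load is $\rho_i=\lambda_i/\nu_i<N_i$. A
\emph{coalition} is a non-empty set $S\subseteq\cN$, and it is
\emph{proper} if $S\ne\cN$. We write $N_S,\rho_S,\lambda_S$, and so on, for
sums over $S$, and omit the subscript when $S=\cN$.

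\subsection{Sharing policies}

A \emph{policy} for $S$ decides when to start waiting jobs of its members
on its $N_S$ servers. It may use the whole past, randomize, and leave
servers idle. It may not interrupt a job, and it learns a job's size only
when the job ends. The cancel-on-start sharing configurations of
\cite{Mete} are examples.

Let $b_i$ and $q_i$ be the numbers of jobs of $P_i$ in service and waiting,
and let $X_i=b_i+q_i$. Their sums over providers are $b,q,X$. The cost of
$P_i$ is its mean backlog
\[
L_i=\limsup_{T\to\infty}\frac1T\int_0^T\E q_i(t)\,dt .
\]
By Little's law, this ranks policies in the same way as mean waiting time
or mean response time. Since our interest is in the steady state, the
initial state may have any law of finite mean. Let $\cV(S)$ be the set of
$v\in\mathbb R^S$ such that some policy for $S$ has $L_i\le v_i$ for all
$i\in S$. Call a policy \emph{stationary} if it is a randomized Markov rule
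on the state $(b_i,q_i)_{i\in S}$, started from a stationary law.

\begin{lemma}\label{lem:closed}
$\cV(S)$ is closed. For every $v\in\cV(S)$ there is a stationary policy
with $\E q_i\le v_i$ for all $i\in S$.
\end{lemma}
The proof is in Appendix~\ref{app:closed}.

\subsection{The core}

\begin{definition}
A policy for $\cN$ with costs $(L_i)$ is \emph{stable}, or in the
\emph{core}, if no coalition $S$ has a vector $v\in\cV(S)$ with
$v_i\le L_i$ for all $i\in S$ and $v_i<L_i$ for some $i\in S$.
\end{definition}

The cases $|S|=1$ and $S=\cN$ are individual rationality and Pareto
optimality. A family of coalitions is \emph{balanced} if it has weights
$\delta_S>0$ with $\sum_{S\ni i}\delta_S=1$ for every $i$. We use the
following theorem of Scarf \cite{Scarf}, stated for costs.

\emph{Suppose each coalition $S$ has a set
$\mathcal U(S)\subset\mathbb R^S$ that is non-empty, closed, bounded below,
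and closed under increasing coordinates. Suppose $u\in\mathcal U(\cN)$
whenever $u|_S\in\mathcal U(S)$ for all $S$ in some balanced family. Then
there is $u\in\mathcal U(\cN)$ such that no $S$ has $v\in\mathcal U(S)$
with $v_i<u_i$ for all $i\in S$.}

\subsection{Many-server regime}

Fix $n$ and a constant $M\ge1$. A system has \emph{scale} $R$ if
\[
\frac{\rho_i}{R},\quad \frac{N_i-\rho_i}{\sR},\quad \nu_i\ \in\ [1/M,M]
\qquad(i\in\cN).
\]
This is the square-root staffing regime of Halfin and Whitt \cite{HW}. The
standalone Erlang-C backlog of $P_i$ then satisfies
$L_i^{\mathrm s}\le\rho_i/(N_i-\rho_i)\le M^2\sR$.

All limits are taken as $R\to\infty$ along a sequence on which the $\nu_i$
converge, $\lambda_i/R\to\alpha_i>0$ and $(N_i-\rho_i)/\sR\to\beta_i>0$. We
write $o_P(\sR)$ for a random variable that tends to zero in probability
after division by $\sR$. The letter $c$ denotes a positive constant that
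may change from line to line.

\section{Stable pooling via simulated coalitions}\label{sec:core}

Our main result is the following.

\begin{theorem}\label{thm:core}
For every $n\ge2$ and $M\ge1$ there is $R_0$ such that every system of
scale $R\ge R_0$ has a stable stationary policy. Compared with this policy,
every policy of a proper coalition leaves one of its members strictly worse
off.
\end{theorem}

In particular, every provider gains strictly from the pool. The theorem
rests on the next statement, which says that the full pool beats any
balanced average of smaller pools.

\begin{proposition}\label{prop:emul}
Fix $n$, $M$, a constant $U$, and a balanced family of proper coalitions
with weights $\delta_S$. The following holds in every system of
sufficiently large scale $R$. Let $v^S\in\cV(S)$ for each $S$ in the
family, and suppose that
\[
u_i:=\sum_{S\ni i}\delta_Sv_i^S\le U\sR\qquad(i\in\cN).
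\]
Then some policy for $\cN$ has $L_i<u_i$ for all $i$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $\mathcal U(S)=\cV(S)$ for proper $S$. Let $\mathcal U(\cN)$ consist of
the vectors $u$ such that $u|_S\in\cV(S)$ throughout some balanced family
of proper coalitions. By Lemma~\ref{lem:closed}, Scarf's theorem applies.
It gives $u\in\mathcal U(\cN)$ that no proper coalition can improve
strictly for all its members. In particular
$u_i\le L_i^{\mathrm s}\le M^2\sR$.

There are finitely many balanced families, so for large $R$
Proposition~\ref{prop:emul} gives $x\in\cV(\cN)$ with $x_i<u_i$ for all
$i$. Let $x^*$ minimize the sum of the coordinates over the compact set
$\{v\in\cV(\cN):v\le x\}$. Then $x^*$ is Pareto optimal, and by
Lemma~\ref{lem:closed} it is the cost of a stationary policy. A proper
coalition that could match $x^*$ for all its members would improve $u$
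strictly for all of them, which is impossible.
\end{proof}

The proposition also covers the game with payments.

\begin{corollary}\label{cor:tu}
Fix $n$ and $M$, and let $w_i\in[1/M,M]$. At all sufficiently large scales,
the transferable-cost game
$\mathsf c(S)=\min_{v\in\cV(S)}\sum_{i\in S}w_iv_i$ has a non-empty core.
\end{corollary}
\begin{proof}
The minimizers are $O(\sR)$, since the members of $S$ may work separately.
Proposition~\ref{prop:emul} gives
$\mathsf c(\cN)\le\sum_S\delta_S\mathsf c(S)$ for each of the finitely many
minimal balanced families. By the Bondareva--Shapley theorem
\cite{Shapley}, this is equivalent to a non-empty core.
\end{proof}

The rest of this section proves Proposition~\ref{prop:emul}. A diffusion
approximation alone cannot do so, because some $u_i$ may be exponentially
small in $\sR$ and must still be beaten. We first determine how many idle
servers such small backlogs require. We then define the pooled policy and
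analyze it.

\subsection{Reserves of idle servers}

We drive all systems with the same inputs. Give $P_i$ one arrival stream
and independent Poisson clocks $(i,1),(i,2),\dots$ of rate $\nu_i$. When
clock $(i,x)$ rings, every system with at least $x$ jobs of $P_i$ in
service completes one of them. Each system on its own has the correct law.

Let $X_i^\infty$ be the M/M/$\infty$ queue driven in this way, and put
$X^\infty=\sum_iX_i^\infty$. Every event preserves the inequality
$X_i^\infty\le X_i$. Any stationary policies of finite cost can therefore
be run jointly in steady state with this inequality in force: start
$X_i^\infty$ empty and take a limit of time averages. Then $X_i^\infty$ is
Poisson with mean $\rho_i=\E b_i$, so
\begin{equation}\label{eq:inf}
\E(X_i-X_i^\infty)=\E q_i,\qquad \E|b_i-X_i^\infty|\le2\E q_i .
\end{equation}

A superscript $S$ marks the variables of a system run by $S$. Write
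$[k]=\{1,\dots,k\}$. Given finite numbers
$\theta_1\ge\dots\ge\theta_m\ge\theta_{m+1}=0$ and a coalition
$S\not\subseteq[m]$, define
\[
r_{S,k}=\frac{\theta_k-\theta_{k+1}}{\log(\alpha_S/\alpha_{S\cap[k]})},
\qquad r_S=\sum_{k=1}^m r_{S,k},
\]
with $r_{S,k}=0$ if $S\cap[k]=\emptyset$. Put $r_k=r_{\cN,k}$ and
$r=r_\cN$.

\begin{lemma}\label{lem:reserve}
Suppose that $S\not\subseteq[m]$ uses stationary policies with
$\E q_i^S=O(\sR)$ for $i\in S$, and with
$\E q_k^S\le e^{-(\theta_k-o(1))\sR}$ for $k\in S\cap[m]$. Then
\[
b^S\le N_S-r_S\sR+o_P(\sR).
\]
In particular, $r_S\le\beta_S$.
\end{lemma}
The proof is in Appendix~\ref{app:reserve}.

Suppose now that Proposition~\ref{prop:emul} fails along a sequence
$R\to\infty$. By Lemma~\ref{lem:closed}, each $S$ in the family has a
stationary policy with $\E q_i^S\le v_i^S\le u_i/\delta_S$. We call the
resulting systems \emph{virtual}. Pass to a subsequence on which
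\[
u_i/\sR\to z_i<\infty,\qquad -(\log u_i)/\sR\to\theta_i\in[0,\infty].
\]
Call $P_i$ \emph{protected} if $z_i=0$ and \emph{tolerant} otherwise. Label
the protected providers $1,\dots,m$ so that
$\theta_1\ge\dots\ge\theta_m$, where $m=0$ is allowed.

Every $S$ in the family has a tolerant member. Indeed,
$q^S\ge\sum_{i\in S}X_i^\infty-N_S$ forces $\E q^S\ge c\sR$. If $m\ge1$,
Lemma~\ref{lem:reserve} applied to $P_1$ alone gives
$\theta_1\le\beta_S\log(\alpha_S/\alpha_1)$ for $S\ni1$. Thus all the
$\theta_k$ are finite, and Lemma~\ref{lem:reserve} applies to every virtual
system.

\begin{lemma}\label{lem:econ}
We have $r\le\sum_S\delta_Sr_S$ and $r<\beta$.
\end{lemma}
\begin{proof}
The function $g(x)=1/\log(1+1/x)$ is strictly increasing, and $g(x)/x$ is
strictly decreasing. Fix $k\le m$, and put $a=\alpha_{[k]}$ and
$a_S=\alpha_{S\cap[k]}$. If $a_S>0$, then
\[
g\Big(\frac{a_S}{\alpha_S-a_S}\Big)\ge g\Big(\frac{a_S}{\alpha-a}\Big)
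\ge\frac{a_S}{a}\,g\Big(\frac{a}{\alpha-a}\Big).
\]
One of the inequalities is strict, since $S$ is proper. Multiply by
$\delta_S(\theta_k-\theta_{k+1})$ and sum, using $\sum_S\delta_Sa_S=a$.
This gives $r\le\sum_S\delta_Sr_S\le\sum_S\delta_S\beta_S=\beta$, and the
first inequality is strict if $r>0$.
\end{proof}

\subsection{The pooled policy}

The scheduler simulates the virtual systems alongside the real one. It
attributes each real completion of $P_i$ to a clock chosen uniformly from
$(i,1),\dots,(i,b_i)$, and generates the other clocks itself. This uses no
knowledge of job sizes. Variables without a superscript now refer to the
real system. The virtual averages are
\[
B_i=\sum_{S\ni i}\delta_Sb_i^S,\quad Q_i=\sum_{S\ni i}\delta_Sq_i^S,\quad
G_i=B_i+Q_i .
\]

\emph{Targets.} Put $K=R^{4/5}$ and $\omega=R^{2/5}$. At the points of an
independent Poisson process of rate $\omega$, the scheduler takes a
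\emph{snapshot} of the virtual states. A hat denotes the value in the
latest snapshot. For a tolerant provider $j$, let $\tilde B_j$ be the
integer in $[\rho_j-K,\rho_j+K]$ nearest to $B_j$, and let $\tau_j$ be its
value in the latest snapshot. For a protected provider $k$, let
$\tau_k=\lfloor\rho_k+K\rfloor$.

\emph{Thresholds.} Let $\eta\ge R^{-1/4}$ tend to zero, at a rate fixed in
Lemma~\ref{lem:protect}. For $k\le m$ put
\begin{align*}
C_k&=\Big\lfloor N-\sum_{l<k}(r_l+\eta/n)\sR\Big\rfloor,\\
C_{m+1}=C&=\big\lfloor N-(r+\eta)\sR\big\rfloor .
\end{align*}
Then $C_k-C_{k+1}\ge(r_k+\eta/n)\sR-1$. By Lemma~\ref{lem:econ},
$C-\rho\ge c\sR$.

\emph{Rules.} After every event, the scheduler starts jobs one at a time
for as long as one of the following rules applies.
\begin{enumerate}
\item If some protected $k$ has $q_k>0$, $b_k<\tau_k$ and $b<C_k$, start a
job of the smallest such $k$.
\item Otherwise, if $q>0$ and $b<C$, start a job of a provider that
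minimizes $b_i-\tau_i$ among those with $q_i>0$.
\end{enumerate}
Thus $q>0$ implies $b\ge C$, and so $q\le(X-C)^+$.

\subsection{Performance of the pooled policy}

The real and virtual states, the $X_i^\infty$ and the snapshot together
form a Markov chain on a countable set. The next four lemmas describe its
steady state. They are proved in Appendices
\ref{app:moments}--\ref{app:track}.

\begin{lemma}\label{lem:moments}
For large $R$ the chain has a stationary law under which each virtual
system has its given stationary law, $X_i^\infty\le X_i$,
$X_i^\infty\le X_i^S$, and $\E(X_i-\rho_i)^2+\E q^2=O(R)$.
\end{lemma}

We run the chain from this law, so that $L_i=\E q_i$ and \eqref{eq:inf}
holds for the real system too. The snapshot times are independent of the
virtual paths. Hence the snapshot has the same law as the current virtual
state, and $\E\hat Q_i\le u_i$.

\begin{lemma}\label{lem:protect}
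If $\eta\to0$ slowly enough, then $\E q_k<u_k$ for every protected $k$ and
all large $R$.
\end{lemma}

Fix such a sequence $\eta$. The next lemma says that a lull at any one
provider can clear all the real queues.

\begin{lemma}\label{lem:flush}
For every $p_0>0$ there is $p>0$ such that the following holds for large
$R$ and every $l\in\cN$. Let $H$ be an event with $\Prob(H)\ge p_0$. Suppose
that $H$ is determined by the state at time $0$ and by the random inputs on
$(0,1]$ other than the arrivals and clocks of $P_l$. Then
$\Prob(H,\ q(1)=0)\ge p$.
\end{lemma}

\begin{lemma}\label{lem:track}
For every tolerant $j$, $\E(q_j-\hat Q_j)^+=o(\sR)$.
\end{lemma}

A tolerant provider therefore loses at most $o(\sR)$ against its virtual
average. It also gains an amount of order $\sR$, because a virtual system
cannot benefit from a lull at a provider that it excludes.

\begin{proof}[Proof of Proposition~\ref{prop:emul}]
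By Lemma~\ref{lem:protect}, it remains to treat a tolerant $j$. By
Lemma~\ref{lem:track}, it suffices to show that
\begin{equation}\label{eq:gain}
\E\min(q_j,\hat Q_j)\le u_j-c\sR .
\end{equation}
Use Lemma~\ref{lem:moments} to choose a constant $p_0>0$ with
$(p_0\E q_j^2)^{1/2}\le z_j\sR/4$. If $\Prob(\hat Q_j>z_j\sR/2)<p_0$, then
the left side of \eqref{eq:gain} is at most $3z_j\sR/4$ by the
Cauchy--Schwarz inequality, and we are done.

Otherwise there is $S\ni j$ for which the event
$H=\{\hat q_j^S(1)>z_j\sR/2\}$ has probability at least $2^{-n}p_0$. Choose
$l\notin S$. The event $H$ does not involve the arrivals or clocks of $P_l$
after time $0$. Lemma~\ref{lem:flush} gives
$\E(\hat Q_j-q_j)^+\ge p\,\delta_Sz_j\sR/2$, which implies \eqref{eq:gain}.

Hence $L_i<u_i$ for all $i$ and all large $R$ in the subsequence. This
contradicts the choice of the sequence.
\end{proof}

\section{The cost of stability}\label{sec:cost}

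The reserves in Section~\ref{sec:core} are not an artifact of the proof.
Stability can require them, even when all job sizes have the same mean.

\begin{theorem}\label{thm:cost}
For every $\eps\in(0,1)$ there are a constant $M$ and a sequence of
three-provider systems of scale $R\to\infty$, with all $\nu_i=1$, such that
the following hold.
\begin{enumerate}
\item For large $R$, complete pooling has total backlog below $\eps\sR$. So
does some policy under which every provider is strictly better off than
alone.
\item For large $R$, every stable policy has total backlog above
$\sR/\eps$.
\item Under any sequence of stable stationary policies, at least
$(1-\eps)(N-\rho)$ servers are idle with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. Since the mean number of idle
servers is $N-\rho$, the third statement says that almost all spare
capacity is withheld almost all the time.

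In the example, $P_1$ and $P_2$ are large and congested, while $P_3$ has a
small load and most of the spare servers. Each congested provider would
prefer to have $P_3$ to itself, and can bid for it only by promising to
keep more servers idle. The bidding stops only when little usable spare
capacity remains. The first statement shows that individual rationality
alone is cheap here. By Corollary~\ref{cor:tu}, payments would make a
policy of minimum total backlog stable.

\begin{remark}
As in the Pareto criterion of \cite{Mete}, a provider prefers any reduction
of its delay, however small. The example uses this for $P_3$, whose backlog
under a stable policy is exponentially small in $\sR$.
\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Single server setting}

Suppose instead that a job can use all servers at once and can be
preempted, as in the single-server setting of \cite{Mete}, and let the cost
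be mean response time. A coalition then acts as one server of speed $N_S$.
Processor sharing among all providers gives $\E X_i=\rho_i/(N-\rho)$. Under
any size-blind policy for $S$, work conservation gives
\[
\sum_{i\in S}\frac{\E X_i}{\nu_i}\ge\frac{1}{N_S-\rho_S}
\sum_{i\in S}\frac{\rho_i}{\nu_i}.
\]
Since $N_S-\rho_S\le N-\rho$, complete pooling is stable at every scale.
The conflict in Theorem~\ref{thm:cost} does not arise in that setting.

\subsection{Related work}

With transfers, non-empty cores were established for pooled single-server
queues by Anily and Haviv \cite{AH}, and for pooled Erlang-C systems with a
common service rate by Karsten, Slikker and van Houtum \cite{KSH}. Liu and
Yu \cite{LY} add priority scheduling, using the polymatroid structure of
the multiclass M/M/c queue. That structure is not available with unequal
service rates, where complete pooling can even increase delays \cite{SW}.
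Schlicher, Slikker and van Jaarsveld \cite{SSJ} prove that a
transferable-cost spare parts game has a non-empty core by coupling the
decision processes of a balanced family. Our virtual systems follow the
same general idea.

Without transfers, the queueing results we know of concern two providers
and particular mechanisms. Nandigam et al.\ \cite{Nan} treat loss systems,
and \cite{Mete,PSPD} treat delay systems. Zafari et al.\ \cite{Zaf} study
the core without transfers in a resource allocation model for edge clouds.

Several of our tools have precedents. Idle-server thresholds are the cutoff
priorities of Schaack and Larson \cite{SL}, studied in many-server limits
by Gurvich, Armony and Mandelbaum \cite{GAM}. Atar, Mandelbaum and Reiman
\cite{AMR} showed that non-preemptive policies can track a target
allocation on the diffusion scale. Lemma~\ref{lem:moments} is a variant of
the tightness theorem of Gamarnik and Stolyar \cite{GS}, and
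Lemma~\ref{lem:closed} uses the standard method of occupation measures
\cite{Altman}.

\subsection{Future work}

We do not know whether the core is non-empty at every scale, and our
argument gives no explicit value of $R_0$. General job size distributions
and the waiting probability metric are not covered here. Finally, the
stable point comes from Scarf's theorem, and it would be useful to have a
simple mechanism that finds one.

\appendices

\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}

Take a policy with costs at most $v$. Let $\pi_T$ be the time-averaged law
of its state on $[0,T]$. Let $\sigma_T(x,i)$ be the expected number, per
unit time, of starts of a job of $P_i$ from state $x$. The laws $\pi_T$ are
tight and $\sigma_T$ has bounded mass, so both converge pointwise along a
subsequence, to a probability law $\pi$ and a function $\sigma$.

The numbers of entries to and exits from a state differ by at most one, and
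each state is entered from finitely many others. Hence $(\pi,\sigma)$
satisfies the flow balance equations. In state $x$, start a job of $P_i$ at
rate $\sigma(x,i)/\pi(x)$. If $\pi(x)=0$, start a job at once, choosing $i$
in proportion to $\sigma(x,i)$. The resulting chain is non-explosive, since
each job starts only once, so $\pi$ is stationary for it. Fatou's lemma
gives $\E_\pi q_i\le v_i$. The same limiting argument, applied to the pairs
$(\pi,\sigma)$ of a convergent sequence in $\cV(S)$, proves closedness.
\qed

\section{Proof of Lemma~\ref{lem:reserve}}\label{app:reserve}

Removing from the list $1,\dots,m$ the providers outside $S$ and those with
$\theta_k=0$ does not change $r_S$. So assume that $m\ge1$, $[m]\subset S$
and $\theta_m>0$, and drop the superscript $S$. If the claim fails, there is
$\eps\in(0,1/2)$ such that, along a subsequence, the event
\begin{multline*}
H_{m+1}=\{b(0)\ge N_S-(1-2\eps)r_S\sR,\\
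X_i(0)\le\rho_i+R^{3/4}/2\ \text{ for all } i\in S\}
\end{multline*}
has probability bounded away from zero. The second condition has
probability tending to one by \eqref{eq:inf}.

Put $d_k=(1-\eps)r_{S,k}$. Starting at time $0$, consider consecutive
stages $m,m-1,\dots,1$, where stage $k$ has length
$t_k=d_k\sR/(\lambda_S-\lambda_{[k]})$. Call a clock $(i,x)$ \emph{low} if
$i\in S$ and $x\le\rho_i+R^{3/4}$. The low clocks have total rate
$(1+o(1))\lambda_S$. Let $E_k$ be the event that stage $k$ contains at
least $\lambda_St_k$ arrivals of providers in $[k]$ and at most
$\lambda_{[k]}t_k$ rings of low clocks. It is independent of the past, and
Stirling's formula gives
\begin{align*}
-\log\Prob(E_k)&=t_k(\lambda_S-\lambda_{[k]})
\log\frac{\lambda_S}{\lambda_{[k]}}+o(\sR)\\
&=(1-\eps)(\theta_k-\theta_{k+1})\sR+o(\sR).
\end{align*}

Let $H_k$ be the event that $H_{k+1}$ and $E_k$ hold and $q_k=0$ at the end
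of stage $k$. Then $\Prob(H_k)\ge\Prob(H_{k+1})\Prob(E_k)-\E q_k$. Since
$\E q_k\le e^{-(\theta_k-o(1))\sR}$, downward induction gives
\[
\Prob(H_k)\ge e^{-((1-\eps)\theta_k+o(1))\sR}.
\]
The stages last $O(R^{-1/2})$ in total, so they contain more than
$R^{3/4}/2$ arrivals with probability at most $e^{-R^{3/4}}$. With positive
probability, therefore, $H_1$ holds and all completions are caused by low
clocks.

On this event $b+q_1+\dots+q_k$ rises by at least $d_k\sR$ during stage
$k$, because starting a job never lowers it. At the end of that stage it
equals $b+q_1+\dots+q_{k-1}$. After stage $1$ we obtain
$b\ge N_S+\eps r_S\sR$, which is impossible. Finally, $r_S\le\beta_S$
follows from $b\le N_S$ and $\E b=\rho_S$. \qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Start the virtual systems from their stationary laws, with the real system
and the $X_i^\infty$ empty. Put $s=C-\rho$, which is of order $\sR$, and
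\[
W=\sum_i\frac{X_i-\rho_i}{\nu_i},\quad Z=X-X^\infty,\quad
\Gamma=\sum_i|X_i^\infty-\rho_i| .
\]
Then $Z/M-M\Gamma\le W\le M(Z+\Gamma)$, so $X-\rho\ge W/M-2\Gamma$.

The drift of $W$ is $\rho-b$, and $b\ge\min(C,X)$. This drift is therefore
always at most $\Gamma$, and it is at most $-s$ when
$W\ge W_0:=M(s+2\Gamma)$. The jumps of $W$ are bounded and occur at rate
$O(R)$. Hence the drift of $(W^+)^3$ is at most
\begin{multline*}
-3s(W^+)^2+3(s+\Gamma)W_0^2+O(R)(W^++1)\\
\le-2s(W^+)^2+O(R^{3/2}+\Gamma^3).
\end{multline*}
The long-run mean of $\Gamma^3$ is $O(R^{3/2})$. By Dynkin's formula, the
long-run means of $(W^+)^2$, and hence of $Z^2$, are $O(R)$.

The time-averaged laws of the chain are thus tight. Any limit point is
stationary and retains the virtual marginals and the orderings. The moment
bounds follow from Fatou's lemma, since $|X_i-\rho_i|$ and $q$ are at most
$Z+\Gamma$. \qed

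\section{Proof of Lemma~\ref{lem:protect}}\label{app:protect}

Define the \emph{shortfall} $e_i=(\min(X_i,\tau_i)-b_i)^+$. It is positive
exactly when $q_i>0$ and $b_i<\tau_i$, and
\begin{equation}\label{eq:short}
q_i\le e_i+(X_i-\tau_i)^+ .
\end{equation}
Put $A_i=b_i+e_i$. An arrival of $P_i$ raises $A_i$ by one if
$X_i<\tau_i$, and otherwise leaves it unchanged. A completion of $P_i$
lowers $A_i$ by one unless $X_i>\tau_i\ge b_i$. A start with $b_i<\tau_i$
leaves $A_i$ unchanged. Call a quantity \emph{negligible} if it is
$O(\exp(-cR^{3/5}))$.

\emph{Step 1: the mix of jobs in service.} Suppose a job of $P_i$ starts
when $b_i\ge\rho_i+2K$. Then $b_i-\tau_i\ge K$, so Rule~2 is used and
$b<C\le\rho+K$. Some $l$ must have $b_l<\rho_l-K/n$. As $b_l-\tau_l<K$,
Rule~2 implies $q_l=0$, so $X_l^\infty\le b_l<\rho_l-K/n$.

Starts are triggered only by real arrivals and completions, which have
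total rate $O(R)$. Each triggers at most $N$ starts and changes
$X_l^\infty$ by at most one. By the Poisson tail bound, starts of the above
kind have negligible rate. In steady state this rate equals the rate of
completions of $P_i$ from states with $b_i>\lceil\rho_i+2K\rceil$, so these
states have negligible probability. Since $C\ge\rho$, the event
\[
\mathcal B=\{b\ge C,\ |b_i-\rho_i|>3nK\text{ for some }i\}
\]
also has negligible probability.

\emph{Step 2: shortfalls.} For $k\le m$ put
\[
J_k=b+e_1+\dots+e_k=\sum_{i\le k}A_i+\sum_{i>k}b_i .
\]
By Rule~1, $e_i>0$ implies $b\ge C_i$ for protected $i$. Hence
$J_k\ge C_{k+1}$ implies $b\ge C$. A start can change $J_k$ only when
$e_1=\dots=e_k=0$ and $b<C_{k+1}$. So $\max(J_k,C_{k+1})$ is changed only
by arrivals and completions.

Let $\mu^+$ and $\mu^-$ be the rates at which these raise and lower $J_k$,
and let $I=\{i\le k:X_i\ge\tau_i\}$. Then
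$\mu^+=\lambda_{[k]}-\lambda_I$ and $\mu^-\ge\sum_{i\notin I}\nu_ib_i$. On
$\{b\ge C\}\setminus\mathcal B$ it follows that $\mu^-\ge cR$ and
\[
\mu^+\le\gamma_k\mu^-,\qquad
\gamma_k:=\big(1+O(K/R)\big)\lambda_{[k]}/\lambda .
\]
Here $\gamma_k\to\alpha_{[k]}/\alpha<1$. Put $f_x=\E[\mu^-;J_k=x]$.
Balancing the flows between levels $x$ and $x+1$ gives, for
$x\ge C_{k+1}$,
\[
f_{x+1}=\E[\mu^+;J_k=x]\le\gamma_kf_x+\lambda\Prob(\mathcal B,J_k=x).
\]
Both $J_k$ and $\mu^-$ are $O(R)$. Iterating and summing, we obtain for
$x\ge C_{k+1}$, up to a negligible term,
\begin{equation}\label{eq:geom}
\Prob(J_k\ge x)\le O(1)\,\gamma_k^{\,x-C_{k+1}}\,\Prob(J_k\ge C_{k+1}).
\end{equation}
Now $e_k>0$ implies $J_k\ge C_k$, and $J_k\le J_{k+1}$ for $k<m$. Applying
\eqref{eq:geom} to $k,\dots,m$ and using $e_k=O(R)$ gives, up to a
negligible term,
\[
\E e_k\le O(R)\prod_{l=k}^m\gamma_l^{\,C_l-C_{l+1}}
\le e^{-(\theta_k+c\eta-o(1))\sR},
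\]
because $\sum_{l\ge k}r_l\log(\alpha/\alpha_{[l]})=\theta_k$. The constant
$c$ and the term $o(1)$ can be chosen independently of $\eta$.

\emph{Step 3: excess over the target.} By \eqref{eq:geom}, the event
$\mathcal D=\{e_k>K/4\}$ has negligible probability. Outside $\mathcal D$,
$X_k\ge\rho_k+K/2$ implies $b_k\ge\rho_k+K/4$. Put
$\gamma=\rho_k/(\rho_k+K/4)$. Flow balance for $X_k$ gives, for
$x\ge\rho_k+K/2$,
\[
\Prob(X_k=x+1)\le\gamma\,\Prob(X_k=x)+\Prob(\mathcal D,X_k=x+1).
\]
Iterating and summing,
\[
\E(X_k-\tau_k)^+\le\frac{O(1)}{(1-\gamma)^2}
\big(R\gamma^{K/2-2}+\E[X_k;\mathcal D]\big).
\]
This is negligible, by Lemma~\ref{lem:moments} and the Cauchy--Schwarz
inequality.

By \eqref{eq:short}, $\E q_k\le e^{-(\theta_k+c\eta-o(1))\sR}$, whereas
$u_k=e^{-(\theta_k+o(1))\sR}$. It suffices to let $\eta$ tend to zero more
slowly than these two $o(1)$ terms. \qed

\section{Proof of Lemma~\ref{lem:flush}}\label{app:flush}

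The difference $X_i-X_i^\infty$ rises by one at rate
$\nu_i(X_i^\infty-b_i)^+\le Mq_i$ and falls by one at rate
$\nu_i(b_i-X_i^\infty)^+$. By \eqref{eq:inf}, its martingale part has
variance $O(\sR)$ on $[0,1]$, so its supremum is $o_P(\sR)$. With
$Z=X-X^\infty$ we have $q\le Z+(X^\infty-\rho)^+$. Gronwall's inequality
gives
\begin{equation}\label{eq:gron}
Z(1)\le e^M\Big(Z(0)+M\sup_{t\le1}(X^\infty(t)-\rho)^+\Big)+o_P(\sR).
\end{equation}

If its initial value converges, $(X_i^\infty-\rho_i)/\sR$ converges weakly
to a non-degenerate Ornstein--Uhlenbeck process \cite{Igl}. By this and
Lemma~\ref{lem:moments}, there is a constant $D$ such that, with
probability at least $1-p_0/2$, all of
\[
Z(0),\quad |X_l^\infty(0)-\rho_l|,\quad
\sup_{t\le1}(X_i^\infty(t)-\rho_i)\ \ (i\ne l)
\]
are at most $D\sR$. Let $H'$ be the intersection of this event with $H$.

For a constant $D'$, let $\mathcal E$ be the event that
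$X_l^\infty-\rho_l$ stays below $2D\sR$ on $[0,1]$ and is below $-D'\sR$ at
time $1$. Given the state at time $0$, the events $\mathcal E$ and $H'$ are
independent. By the same limit theorem and compactness, $\mathcal E$ has
conditional probability at least some $p'>0$ whenever
$|X_l^\infty(0)-\rho_l|\le D\sR$. So
$\Prob(H'\cap\mathcal E)\ge p_0p'/2$.

On $H'\cap\mathcal E$, the bound \eqref{eq:gron} does not depend on $D'$.
If $D'$ is large enough, then $X(1)=X^\infty(1)+Z(1)<\rho$ on this event,
apart from a set of probability $o(1)$. This implies $q(1)=0$. Take
$p=p_0p'/4$. \qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

By \eqref{eq:inf}, $\E|b_i-\rho_i|$ and $\E|b_i^S-\rho_i|$ are $O(\sR)$.
The process $X_i^S$ has drift $\lambda_i-\nu_ib_i^S$ and expected quadratic
variation $2\lambda_i$ per unit time. The age of the snapshot is
exponential with mean $1/\omega$ and is independent of the virtual paths.
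Therefore
\begin{equation}\label{eq:snap}
\E|G_i-\hat G_i|=O\big(\sR/\omega+\sqrt{R/\omega}\big)=o(\sR).
\end{equation}
We use $e_i$ and $A_i$ from Appendix~\ref{app:protect}.

\emph{Step 1: $\E e_j=o(\sR)$.} Put $F=\sum_iA_i-C$. If $e_j>0$ then
$b\ge C$, so $e_j\le F^+$. Also $F\le X-C$, so $\E(F^+)^2=O(R)$.

A start with $b_i<\tau_i$ does not change $F$. Any other start uses Rule~2
when all shortfalls are zero, and leaves $F\le0$. So starts do not change
$F^+$. Arrivals and completions give $A_i$ the drift $-\nu_ib_i$ if
$b_i>\tau_i$, and a drift of at most $|\lambda_i-\nu_ib_i|$ otherwise. If no
$i$ has $b_i>\tau_i$, then
\[
F\le F_0:=\sum_{i\le m}X_i+\sum_{i>m}\tau_i-C .
\]
Hence the drift of $F$ due to arrivals and completions is at most
$\sum_i|\lambda_i-\nu_ib_i|-cR\,\one\{F>F_0\}$.

For tolerant $i$, $\tau_i=\hat B_i+o_P(\sR)$. For protected $i$, both
$\E q_i$ and $\E Q_i$ are $o(\sR)$, so \eqref{eq:inf} and \eqref{eq:snap}
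give $X_i=\hat B_i+o_P(\sR)$. By Lemmas~\ref{lem:reserve} and
\ref{lem:econ},
\[
\sum_i\hat B_i=\sum_S\delta_S\hat b^S\le N-r\sR+o_P(\sR).
\]
Since $\eta\to0$, we conclude that $F_0^+=o_P(\sR)$.

Fix $\eps>0$. Let $\psi$ be smooth and bounded with bounded derivatives,
zero on $(-\infty,\eps]$, and with $\psi'>0$ on $(\eps,\infty)$. The mean
drift of $\psi(F/\sR)$ is zero. Snapshots contribute $O(\omega)$ to it, and
second-order terms contribute $O(1)$. So
\[
c\sR\;\E[\psi'(F/\sR);F>F_0]\le O(1)+O(\omega).
\]
It follows that $\E\psi'(F/\sR)\to0$. With the second moment bound, and
since $\eps$ is arbitrary, $\E F^+=o(\sR)$.

\emph{Step 2: $\E(X_j-G_j)^+=o(\sR)$.} Put
\[
Y=X_j-G_j-\frac{\nu_j}{\omega}(\tau_j-\rho_j+K).
\]
The subtracted term is non-negative and $O(R^{2/5})$. Arrivals do not
change $Y$, since $\sum_{S\ni j}\delta_S=1$, and neither do starts. The
drift of $\tau_j$ is $\omega(\tilde B_j-\tau_j)$. So the drift of $Y$ is
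$-\nu_j\Xi$, where
\[
\Xi=(b_j-\tau_j)+(\tilde B_j-B_j).
\]
The expected quadratic variation of $Y$ per unit time is at most
\[
\nu_j\sum_{S\ni j}\delta_S\E|b_j-b_j^S|
+\frac{2K\nu_j^2}{\omega}\E|\tau_j-\tilde B_j|=O(R^{9/10}).
\]

Suppose $Y>0$, so that $X_j>G_j\ge B_j$. Then
$\tilde B_j-B_j\ge-1-(X_j-\rho_j-K)^+$ and
$b_j-\tau_j\ge-e_j-(\tau_j-G_j)^+$. If also $q=0$, then $b_j=X_j$ and
$b_j-\tau_j\ge Y-(\tau_j-G_j)^+$. Thus
\[
\Xi\ge Y\one\{q=0\}-\Delta\qquad\text{on }\{Y>0\},
\]
where $\Delta=1+e_j+(\tau_j-G_j)^++(X_j-\rho_j-K)^+$. We have
\[
(\tau_j-G_j)^+\le1+|\hat G_j-G_j|+(\rho_j-K-X_j^\infty)^+ .
\]
So Step~1, \eqref{eq:snap} and Lemma~\ref{lem:moments} give
$\E\Delta=o(\sR)$.

Let $h=R^{9/20}$ and $\phi(y)=\int_0^{y^+}\min(x/h,1)\,dx$. Then
$0\le\phi'\le1$, $\phi'$ is $(1/h)$-Lipschitz, and
$y^+-h\le\phi(y)\le y\phi'(y)$. Expanding $\phi(Y)$ along the jumps of $Y$,
\begin{multline*}
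\phi(Y(1))-\phi(Y(0))\\
\le\nu_j\int_0^1\big(\Delta-\phi(Y)\one\{q=0\}\big)dt+\zeta .
\end{multline*}
Here $\zeta$ collects the martingale and second-order terms, and
$\E|\zeta|=O(R^{9/20})$. The left side has mean zero by stationarity.
Taking first the mean and then the positive part, we get
\begin{gather*}
\E[\phi(Y);q=0]=o(\sR),\\
\E|\phi(Y(1))-\phi(Y(0))|=o(\sR).
\end{gather*}
Hence $\E[\phi(Y(0));q(1)=0]=o(\sR)$. Lemma~\ref{lem:flush}, with
$H=\{Y(0)>\eps\sR\}$, now forces $\Prob(Y>\eps\sR)\to0$ for every $\eps>0$.
Since $Y\le X_j-X_j^\infty$ and the latter has second moment $O(R)$, we
obtain $\E Y^+=o(\sR)$.

\emph{Step 3.} We have $\tau_j\ge\min(\hat B_j,\rho_j+K)-1$ and
$\hat B_j=\hat G_j-\hat Q_j$. So \eqref{eq:short} gives
\begin{multline*}
q_j-\hat Q_j\le1+e_j+(X_j-\rho_j-K)^+\\
+(X_j-G_j)^++|G_j-\hat G_j| .
\end{multline*}
Each term on the right has mean $o(\sR)$. \qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

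Consider an M/M/$C$ queue with load $aR$ and $C=aR+x\sR+O(1)$. By
\cite{HW}, its backlog divided by $\sR$ tends to
\[
\ell(a,x)=\frac ax\,\Psi\Big(\frac{x}{\sqrt a}\Big),\qquad
\Psi(y)=\Big(1+\frac{y\Phi(y)}{\Phi'(y)}\Big)^{-1},
\]
where $\Phi$ is the standard normal distribution function. As $\Psi$
decreases strictly from $1$ to $0$, the function $\ell$ increases in $a$,
decreases in $x$, and satisfies
\begin{equation}\label{eq:ell}
\ell(2,x)>2\ell(1,x)\qquad(x>0).
\end{equation}
Choose $D$ with $\ell(2,D)<\eps$, and then $x_0\in(0,\eps D)$ with
$\ell(2,x_0)>1/\eps$. For a small $\kappa>0$, take loads $(R,R,\kappa R)$,
put $(\beta_1,\beta_2,\beta_3)=(\kappa,\kappa,D)$, and let
$N_i=\lceil\rho_i+\beta_i\sR\rceil$.

\emph{Threshold policies.} Let $S\supsetneq\{3\}$ and $0<y<\beta_S$. Give
$P_3$ priority on every server, and start other jobs only when
$b<C:=\lceil\rho_S+y\sR\rceil$. Then $b\ge\min(X,C)$, so $X$ is
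stochastically smaller than in an M/M/$C$ queue. Above level $C$, the sum
$b+q_3$ rises at rate $\kappa R$ and falls at rate at least $\rho_S$. Flow
balance therefore gives
\begin{equation}\label{eq:thr}
\begin{aligned}
\E q&\le(\ell(\alpha_S,y)+o(1))\sR,\\
\E q_3&\le O(1)\,(\kappa/\alpha_S)^{(\beta_S-y)\sR}.
\end{aligned}
\end{equation}
For small $\kappa$ we have $\ell(2+\kappa,D)<\eps<\ell(1,\kappa)$. Taking
$S=\cN$ and $y=D$ proves the first statement, because complete pooling has
limiting backlog $\ell(2+\kappa,D+2\kappa)$.

Now take any sequence of stable policies. By Lemma~\ref{lem:closed} and
Pareto optimality, we may take them stationary without changing their
costs. Along a subsequence, $L_i/\sR\to z_i$ and
$-(\log L_3)/\sR\to\theta\ge0$. Individual rationality shows that the $z_i$
are finite and that $z_3\le\ell(\kappa,D)$. Apply Lemma~\ref{lem:reserve}
with $P_3$ as the only listed provider. It shows that
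\[
x:=D+2\kappa-\frac{\theta}{\log((2+\kappa)/\kappa)}\ge0
\]
and that $b\le\rho+x\sR+o_P(\sR)$.

\emph{A lower bound on the backlog.} Fix $y>x$ and $T>0$, and now put
$C=\lceil\rho+y\sR\rceil$. Since $b\le N$, we have $\E(b-C)^+=o(\sR)$. Let
$\pi$ be the stationary law of the M/M/$C$ queue with load $\rho$. Put
$f(k)=\min((k-C)^+,T\sR)$ and
\[
d(k)=\frac{1}{\rho\,\pi(k)}\sum_{i>k}\pi(i)\big(f(i)-\pi(f)\big).
\]
With $d(-1)=0$, this solves
\[
\rho\,d(k)-\min(k,C)\,d(k-1)=\pi(f)-f(k).
\]
The sum defining $d(k)$ is the covariance under $\pi$ of $f$ and the
indicator of $(k,\infty)$. It therefore lies between $0$ and
$T\sR\,\pi([0,k])\,\pi((k,\infty))$. Since $\pi$ is log-concave, the product
of these two probabilities is at most $\pi(k)/\pi(C)$, and
$1/\pi(C)=O(\sR)$. Hence $0\le d\le O(T)$.

Flow balance under the stable policy gives
$\E[\rho\,d(X)-b\,d(X-1)]=0$. Therefore
\[
\pi(f)-\E f(X)=\E[(b-\min(X,C))\,d(X-1)]\le o(\sR).
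\]
Also $q\ge f(X)-(b-C)^+$. Letting $R\to\infty$, then $T\to\infty$, then
$y\downarrow x$, we find that $x>0$ and
\begin{equation}\label{eq:low}
z_1+z_2+z_3\ge\ell(2+\kappa,x).
\end{equation}

\emph{Deviations by pairs.} Put
\[
y^*=D+\kappa-\frac{\theta}{\log((1+\kappa)/\kappa)} .
\]
The ratio of the two logarithms in $x$ and $y^*$ tends to one as
$\kappa\to0$. So $y^*-x\to0$, uniformly over $x\in[0,D+2\kappa]$.

Suppose $y^*>0$, and let $j\in\{1,2\}$. By \eqref{eq:thr}, the pair
$\{j,3\}$ with any threshold $y\in(0,y^*)$ makes $P_3$ strictly better off
for large $R$. It cannot also make $P_j$ better off, so
$z_j\le\ell(1+\kappa,y^*)$. With \eqref{eq:low},
\[
\ell(2+\kappa,x)\le2\ell(1+\kappa,y^*)+\ell(\kappa,D).
\]
If $x\ge x_0$ were possible for arbitrarily small $\kappa$, a limit point
of these values of $x$ would contradict \eqref{eq:ell}.

So we may fix $\kappa$ such that $x<x_0$ for every subsequence as above.
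Then \eqref{eq:low} gives $z_1+z_2+z_3>1/\eps$, which proves the second
statement. The third follows from $b\le\rho+x\sR+o_P(\sR)$ and
$x<\eps D$. \qed

\end{document}
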